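# On the largest possible gain from random funding in the dividend problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Cramér–Lundberg dividend problem with discount rate $\delta$, in which capital can be raised at unit price $\phi\ge1$ at the jump times of an independent Poisson process with intensity $\beta$. We determine how much this option can be worth, over all premium rates, claim intensities, claim size distributions and strategies. As $\phi\to1$ and $n=\beta/\delta\to\infty$, at any relative speed, the largest factor by which funding can multiply the goodwill $\sup_x(V(x)-x)$ is asymptotic to $\frac89\big(\sqrt{2(\phi-1)}+n^{-1/2}\log n\big)^{-2}$. For all $n$ and $\phi$, the largest factor by which it can multiply the value $V(x)$ lies between $\sqrt{1+n/(230\phi)}$ and $\sqrt{1+100n/\phi}$. Both lower bounds come from exponential claims and the two-level strategies of Strini and Thonhauser.

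## 1 Introduction and preliminary considerations

### 1.1 Overview

This article is about the limits of what an insurer can gain from random funding. In the model of Strini & Thonhauser [15], a company with compound Poisson surplus pays dividends until ruin, discounted at rate $\delta$. Investors turn up at Poisson times with intensity $\beta$, and each unit taken from them costs $\phi\geq1$. For exponential claims it is shown in [15] that one should pay dividends at a barrier $b$ and let the investors fill the surplus up to a level $a\le b$. In the numerical example given there, a well capitalized company gains about one per cent. We ask how far the gain can be pushed if only the capital market is fixed, while the insurance portfolio and the strategy are arbitrary.

Write $V$ and $\tilde V$ for the value functions with and without funding, and put $n=\beta/\delta$. Our first measure of success is the goodwill $\sup_x(V(x)-x)$, which is the net present value of the business when the initial capital is chosen freely. We prove that the supremum of the factors by which funding can multiply it equals
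$$
\Big(\frac89+o(1)\Big)\Big(\sqrt{2(\phi-1)}+\frac{\log n}{\sqrt n}\Big)^{-2}\qquad(\phi\to1,\ n\to\infty).
$$
Exponential claims and two-level strategies already reach this expression, so no other claim distribution and no other strategy improves even its constant. In particular, a large factor $A$ requires $\phi-1\le(\frac49+o(1))/A$ and $n\ge(\frac98-o(1))A\log^2A$.

Our second measure is $V(x)/\tilde V(x)$, which also sees companies close to ruin. It obeys a different law. For all $n$ and $\phi$ its supremum $R$ satisfies
$$
1+\frac{n}{230\,\phi}\le R^2\le1+\frac{100\,n}{\phi},
$$
and again the lower bound comes from exponential claims. The upper bounds in both results need no moments, no density and no net profit condition.

For $\beta=0$ we have the classical problem of Gerber [6], see also Azcue & Muler [2] and Schmidli [14]. Its solution may consist of several bands. Loeffen & Renaud [11] show that a barrier suffices for log-convex tails, and Miao [13] studies barrier optimality in renewal models. Permanent access to capital is treated by Kulenko & Schmidli [8] with compulsory injections. Optional injections are treated by Løkka & Zervos [12], Gajek & Kuciński [5] and recently Loeffen & Palmowski [10]. Randomly arriving investors appear in a diffusion model in Hugonnier et al. [7].

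The results closest to ours are the criteria in [12] and [15, Proposition 1], which decide whether funding is used at all in the Brownian and in the exponential model. We know of no earlier estimate of the relative gain that is uniform in the portfolio. The standard bounds $x+c/(\lambda+\delta)\le\tilde V\le V\le x+c/\delta$ only give the factor $1+\lambda/\delta$, which grows with the claim intensity $\lambda$.

The idea behind the first result is to associate a convex probability density with each portfolio. Without funding the goodwill is at least the mean of this density. With cheap and frequent funding it is essentially at most a high quantile. The constant $8/9$ then comes from a sharp Markov inequality for convex densities.

After fixing the model we collect some facts on the classical problem. Section 2 begins with a simple bound, continues with the exponential examples, and then proves the two main theorems. The verification theorem used throughout is proved in Section 3, and Section 4 gives some numbers.

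### 1.2 Model setup

A *portfolio* consists of a premium rate $c>0$, a claim intensity $\lambda>0$ and a distribution function $F$ with $F(0)=0$. Let $N$ and $B$ be Poisson processes with intensities $\lambda$ and $\beta>0$, and let $Y_1,Y_2,\dots$ have distribution $F$. All of these are independent. The controlled surplus is
$$
X_t=x+ct-\sum_{i=1}^{N_t}Y_i-L_t+\int_0^tf_u\,dB_u ,
$$
and $\tau$ is the first time it is negative. As in [15], the dividend process $L$ is adapted, left-continuous and nondecreasing, starts at zero and may not cause ruin. The funding process $f\ge0$ is previsible. The pair $(L,f)$ is admissible if $\mathbb E_x\int_0^\tau e^{-\delta t}(dL_t+\phi f_t\,dB_t)<\infty$.

Let $\Pi$ be the measure on $(0,\infty]$ which equals $\lambda\,dF$ on $(0,\infty)$ and has mass $\delta>0$ at infinity. Put
$$
k(x)=\Pi((x,\infty]),\qquad m(x)=c-\int_0^xk(y)\,dy,\qquad s(x)=\int_0^xy\,k(y)\,dy .
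$$
The function $m$ is convex and has slope at most $-\delta$. We denote its zero by $\zeta$ and define
$$
T(x)=\int_x^\infty m^+(y)\,dy,\qquad \Sigma=T(0)=s(\zeta),
$$
$$
J=\int_0^\infty T(y)\,dy=\int_0^\zeta y\,m(y)\,dy=\frac12\int_0^\zeta y^2k(y)\,dy .
$$
The density mentioned above is $m^+/\Sigma$, and its mean is $J/\Sigma$.

### 1.3 Value functions and measures of the gain

The value function is
$$
V(x)=\sup_{(L,f)}\mathbb E_x\int_0^\tau e^{-\delta t}(dL_t-\phi f_t\,dB_t),
$$
and $\tilde V$ is the value function for $\beta=0$. The corresponding goodwills are $\Gamma=\sup_{x\ge0}(V(x)-x)$ and $\tilde\Gamma=\sup_{x\ge0}(\tilde V(x)-x)$. Both are at least $c/(\lambda+\delta)>0$. We want to determine
$$
Q(n,\phi)=\sup_{(c,\lambda,F)}\frac{\Gamma}{\tilde\Gamma},\qquad R(n,\phi)=\sup_{(c,\lambda,F)}\ \sup_{x\ge0}\frac{V(x)}{\tilde V(x)} .
$$
A change of the time unit shows that these depend on $\beta$ and $\delta$ only through $n=\beta/\delta$. We write $Q_{\exp}$ and $R_{\exp}$ for the suprema over portfolios with exponential claims and $c>\lambda\mathbb EY_1$. The relevant parameters will be
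$$
\ell=\frac{\log(e+n)}{\sqrt n},\qquad \varepsilon=\sqrt{2(\phi-1)}+\ell,\qquad r=\frac n\phi .
$$
Note that $\varepsilon\to0$ if and only if $\phi\to1$ and $n\to\infty$.

Functions on $[0,\infty)$ are extended by zero to $[-\infty,0)$. For locally Lipschitz $v$ let
$$
\mathcal Av(x)=cv'(x)-\int\big(v(x)-v(x-y)\big)\Pi(dy),\qquad \mathcal Gv(x)=\sup_{f\ge0}\{v(x+f)-v(x)-\phi f\}.
$$
The HJB equation of [15] is $\max\{\mathcal Av+\beta\mathcal Gv,\,1-v'\}=0$. By Fubini's theorem, almost everywhere
$$
\mathcal Av(x)=cv'(x)-v(0)k(x)-\int_0^xv'(x-y)k(y)\,dy=\frac{d}{dx}(m*dv)(x). \tag{1}
$$
Here $*$ is convolution on $[0,\infty)$, and $dv$ has the atom $v(0)$ at zero. For $v\geq0$ and $t>0$, the average $\mathcal S_tv(x)=t^{-1}\int_0^tv(x+u)\,du$, $x\ge0$, is continuously differentiable and satisfies
$$
\mathcal A\mathcal S_tv\le\mathcal S_t\mathcal Av,\qquad \mathcal G\mathcal S_tv\le\mathcal S_t\mathcal Gv. \tag{2}
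$$
The first inequality holds because setting $\mathcal S_tv$ to zero on the negative axis only lowers $\mathcal A\mathcal S_tv$.

We call a locally Lipschitz function $v\ge0$ a *supersolution* if $v'\ge1$ and $\mathcal Av+\beta\mathcal Gv\le0$ almost everywhere. By Theorem 3 in Section 3, every supersolution dominates $V$.

**Remark 1.** The function $v(x)=x+\zeta$ has $\mathcal Gv=0$ and $\mathcal Av=m-\zeta k\le0$. Hence $x\le\tilde V(x)\le V(x)\le x+\zeta$. Moreover, suppose that $v\ge0$, that $v'\ge1$, and that $v$ has slope one beyond some $x_1\ge\zeta$. Then (1) gives $\mathcal Av+\beta\mathcal Gv\le m<0$ on $(x_1,\infty)$, so nothing has to be checked there.

We also use the scale function $W$, the increasing and locally Lipschitz solution of $\mathcal AW=0$ with $W(0)=1/c$. Two standard facts are needed, see [1] and [9, Chapters 8 and 10]. For the uncontrolled surplus started at $x\le b$, one unit paid on reaching $b$ before ruin has expected present value $W(x)/W(b)$. The barrier strategy at $b$, started at $b$, earns $W(b)/W'(b)$, with the right derivative. From (1) we get
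$$
m*dW=1,\qquad v=(m*dv)*dW=cv(0)W+W*\mathcal Av . \tag{3}
$$

**Lemma 1.** *The function $\tilde V$ is locally Lipschitz and subadditive, with $\tilde V'\ge1$ and $\mathcal A\tilde V\le0$ almost everywhere. For $x,t\ge0$,*
$$
\tilde V(x)\ge\tilde V(t)\min\{1,W(x)/W(t)\}. \tag{4}
$$

*Proof.* These are the usual dynamic programming arguments, compare [2, 14]. A lump sum payment gives $\tilde V(x+y)\ge\tilde V(x)+y$. Waiting until the surplus reaches $t$ gives (4). Waiting until time $t$ or the first claim gives
$$
\tilde V(x)\ge e^{-(\lambda+\delta)t}\tilde V(x+ct)+\int_0^t\lambda e^{-(\lambda+\delta)u}\,\mathbb E\tilde V(x+cu-Y_1)\,du .
$$
This implies the local Lipschitz property. Since $x\mapsto\mathbb E\tilde V(x-Y_1)$ is right-continuous, letting $t\downarrow0$ yields $\mathcal A\tilde V\le0$ at every point of differentiability.

For subadditivity, follow any strategy started at $x+y$ until the surplus first passes below $y$. If this happens through a lump sum, split the payment at the level $y$. The dividends up to this moment are admissible for the initial capital $x$, and the remaining surplus is at most $y$. The strategy therefore earns at most $\tilde V(x)+\tilde V(y)$. ∎

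**Lemma 2.** *We have $\tilde\Gamma\ge J/\Sigma$ and $\delta\zeta W(\zeta)\le e$.*

*Proof.* Put $g=\tilde\Gamma$. Barrier strategies show that $W(b)\le(b+g)W'(b)$, so $W(x)/(x+g)$ is positive and nondecreasing. On $[0,\zeta]$ we can thus write $W=\int w_u\,\nu(du)$, where $w_u(x)=(x+g)1_{\{x\ge u\}}$ and $\nu$ is a nonzero positive measure on $[0,\zeta]$.

Consider the linear functional $\Lambda(w)=(m*w)(\zeta)-\zeta\,(m*dw)(\zeta)$. By (3), $\Lambda(W)=\zeta-\zeta=0$. With $t=\zeta-u$ we have
$$
\Lambda(w_u)=\int_0^t(g-y)m(y)\,dy-\zeta(u+g)m(t)\le g\Sigma-J,
$$
because $\int_t^\zeta y\,m(y)\,dy\le\zeta u\,m(t)$. Integration against $\nu$ gives $g\Sigma\ge J$.

For $x\le\zeta$, the estimate $m(y)\ge\delta(\zeta-y)$ on $[0,\zeta]$ and (3) give $1\ge\delta\big(\zeta W(x)-\int_0^xW\big)$. Gronwall's inequality yields $\delta\zeta W(x)\le e^{x/\zeta}$. ∎

## 2 Determination of the largest gain

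### 2.1 A bound which does not depend on the intensity

We first show that costly funding is worth no more than a single uniformly distributed gift.

**Proposition 1.** *If $t>0$ and $\tilde V(t)\le\phi t$, then $\bar V=\mathcal S_t\tilde V$ satisfies*
$$
1\le\bar V'\le\phi,\qquad\mathcal A\bar V\le0,\qquad V\le\bar V\le\tilde V+\tilde V(t).
$$
*In particular, $Q(n,\phi)\le1+\frac1{2(\phi-1)}$ for all $n$ and all $\phi>1$.*

*Proof.* By Lemma 1, $\bar V'(x)=(\tilde V(x+t)-\tilde V(x))/t$ lies between $1$ and $\tilde V(t)/t\le\phi$. Thus $\mathcal G\bar V=0$, and $\mathcal A\bar V\le0$ by (2). So $\bar V$ is a supersolution. Also $\bar V(x)\le\tilde V(x+t)\le\tilde V(x)+\tilde V(t)$.

For $t=\tilde\Gamma/(\phi-1)$ we have $\tilde V(t)\le t+\tilde\Gamma=\phi t$, and therefore $\Gamma\le\tilde\Gamma+t/2$. ∎

### 2.2 An embedded diffusion problem

We now construct the examples. They lie close to a diffusion limit. Such limits of dividend problems are studied in [3, 4], but here a direct calculation suffices.

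Let $\delta=1$ and $\beta=n$, and fix $\mu>0$. Let $U$ solve
$$
U''=\mu U'+U+n(U-\phi)^+,\qquad U(0)=1,\quad U'(0)=0 . \tag{5}
$$
On $[0,\infty)$ this function is increasing and has $U''\ge1$. Define $b$, $h$ and $a$ by
$$
\int_0^bU=\mu,\qquad U(h)=\phi,\qquad a=(b-h)^+ .
$$
We write $\tilde U$ and $\tilde b$ for the objects belonging to $n=0$.

**Lemma 3.** *For every $\mu>0$,*
$$
Q_{\exp}\ge\frac{\mu-b}{\mu-\tilde b},\qquad R_{\exp}\ge\frac{U(b)}{\tilde U(\tilde b)} .
$$

*Proof.* For large $\alpha$ take exponential claims with mean $1/\alpha$, and let $c=\alpha$ and $\lambda=\alpha^2-\alpha\mu-1$. Then $c-\lambda/\alpha=\mu+1/\alpha>0$. If $w\in C^2$ and $w(0)=0$, then $v=w+w'/\alpha$ satisfies $\int_0^xv(x-y)\alpha e^{-\alpha y}dy=w(x)$. Consequently
$$
\mathcal A(w+w'/\alpha)=w''+\mu w'-w . \tag{6}
$$

Choose $w(x)=\int_{b-x}^bU$ on $[0,b]$. Then $w(b)=\mu$, $w'(b)=1$ and $w''(b)=0$. Moreover
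$$
w''(x)+\mu w'(x)-w(x)+n\int_x^b(w'-\phi)^+=0,
$$
since the left side vanishes at $b$ and has derivative zero by (5). The integral equals $\big(w(a)-w(x)-\phi(a-x)\big)1_{\{x<a\}}$. Hence $v=w+w'/\alpha$ has $v'(b)=1$ and
$$
\mathcal Av(x)+n\big(v(a)-v(x)-\phi(a-x)\big)1_{\{x<a\}}=O(1/\alpha)
$$
uniformly on $[0,b]$. By Dynkin's formula, the strategy with funding level $a$ and dividend barrier $b$ earns $w(x)+O(1/\alpha)$. As $\alpha\to\infty$ we obtain $\liminf V\ge w$ on $[0,b]$ and $\liminf\Gamma\ge\mu-b$.

Define $\tilde w$ in the same way from $\tilde U$, and continue it with slope one beyond $\tilde b<\mu$. It is a $C^2$ function with $\tilde w''+\mu\tilde w'-\tilde w\le0$. For large $\alpha$, consider
$$
\frac{\tilde w+\tilde w'/\alpha}{1-\tilde U'(\tilde b)/\alpha}
$$
on $[0,2\mu]$, continued with slope one. Its derivative is at least one. Since $m(2\mu)\to-\mu$, we have $\zeta<2\mu$ for large $\alpha$. By (6) and Remark 1, the function is a supersolution for $\beta=0$. Therefore $\limsup\tilde V\le\tilde w$ and $\limsup\tilde\Gamma\le\mu-\tilde b$.

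This proves the first inequality. For the second, let $x\downarrow0$ in $R_{\exp}\ge w(x)/\tilde w(x)$. ∎

**Proposition 2.** *(a) As $\varepsilon\to0$, $Q_{\exp}\ge(\frac89-o(1))\varepsilon^{-2}$.*

*(b) For all $n>0$ and $\phi\ge1$, $R_{\exp}^2\ge1+r/230$.*

*Proof.* (a) Take $\mu=3\varepsilon/2$. On $[0,\mu]$ we have $\tilde U''=1+O(\mu^2)$, so
$$
\mu-\tilde b=\int_0^{\tilde b}(\tilde U-1)\le(1+o(1))\frac{\mu^3}6=\Big(\frac9{16}+o(1)\Big)\varepsilon^3 .
$$
From $U''\ge1$ we get $h\le\sqrt{2(\phi-1)}$. Beyond $h$ we have $(U-\phi)''\ge1+n(U-\phi)$. For $n\ge1$ this gives
$$
U(h+y)\ge\phi+\frac{\cosh(\sqrt n\,y)-1}{n}\ge\frac{\cosh(\sqrt n\,y)}n .
$$
Integrating, we find $\sinh(\sqrt n\,a)\le\mu n^{3/2}$. It follows that
$$
b\le h+\frac{\log(1+2\mu n^{3/2})}{\sqrt n}\le\varepsilon+\frac{\log(1+3\varepsilon\sqrt n)}{\sqrt n}=(1+o(1))\varepsilon,
$$
because $\varepsilon\sqrt n\ge\log n\to\infty$. So $\mu-b\ge(\frac12-o(1))\varepsilon$, and Lemma 3 applies.

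(b) Take $\mu=6\sqrt\phi$. Use $q=\int_0^yU\in[0,\mu]$ as the variable and put $H(q)=U(y)$. One integration of (5) gives
$$
HH'=\mu(H-1)+q+nG,\qquad G(q)=\int_0^q(1-\phi/H)^+,\qquad H(0)=1. \tag{7}
$$
Let $\tilde H$ belong to $n=0$. Comparison for scalar differential equations gives $H\ge\tilde H\geq1$.

Since $\tilde H'=\mu-(\mu-q)/\tilde H\le\mu$, we have $\tilde H(\mu)\le1+\mu^2\le37\phi$. Since $\tilde H\tilde H'\ge q$, we have $\tilde H\ge q$, and so $\tilde H'\ge\mu/2$ for $q\ge2$. For $q\ge\mu/2$ this yields
$$
H(q)\ge\frac\mu2\Big(\frac\mu2-2\Big)\ge\frac{\mu^2}{12}=3\phi .
$$
Hence $G(q)\ge\frac23(q-\mu/2)^+$ and $\int_0^\mu G\ge3\phi$. Subtracting the two versions of (7) and integrating gives $H(\mu)^2-\tilde H(\mu)^2\ge6n\phi$. By Lemma 3, $R_{\exp}^2\ge1+6r/37^2\ge1+r/230$. ∎

### 2.3 The case of cheap and frequent funding

A change of the monetary unit by a factor $t$ multiplies both goodwills by $t$ and $\Sigma$ by $t^2$. In this subsection we may therefore assume
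$$
\delta=1,\qquad\beta=n,\qquad\Sigma=1 .
$$
Lemma 2 then says that $\tilde\Gamma\ge J$.

Part (a) of the next lemma is a relative of Gauss's inequality. Its proof uses the classical representation of convex decreasing functions as mixtures, see [16].

**Lemma 4.** *Let $x,z\ge0$, $\rho>0$ and $0<\theta<1$. Then:*

*(a) $xT(x)\le\frac49J$ and $\zeta^3\le6J$.*

*(b) $\sqrt{2T(x+z)}\le\big(\sqrt{2T(x)}-z\big)^+$.*

*(c) $m^+(x)\le\rho k(x)+2J/\rho^2$.*

*(d) If $s(x)<1-\theta$, then $k(x)\ge\theta^3/(16J^2)$ and $m(x)\le6Jk(x)/\theta$.*

*Proof.* (a) Let $\pi$ be the image of $\Pi$ under $y\mapsto\min\{y,\zeta\}$. Then $m^+(x)=\int(y-x)^+\pi(dy)$, and so
$$
T(x)=\frac12\int\big((y-x)^+\big)^2\pi(dy),\qquad J=\frac16\int y^3\pi(dy).
$$
Now use $x(y-x)^2\le\frac4{27}y^3$ for $0\le x\le y$, and $\pi(\{\zeta\})\ge1$.

(b) For $x<\zeta$ we have $m(x)^2=2\int_x^\zeta mk\ge2T(x)$. Thus $\sqrt{2T}$ has slope at most $-1$ until it vanishes.

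(c) For $x<\zeta$, split $m(x)=\int_x^\zeta k(y)\,dy$ at $y=\rho$. Use the monotonicity of $k$ on the first part and $\int_0^\zeta y^2k=2J$ on the second.

(d) Since $s(\zeta)=1$, we have $x<\zeta$. The same splitting gives
$$
\theta<\int_x^\zeta y\,k(y)\,dy\le\frac{\rho^2}2k(x)+\frac{2J}\rho .
$$
The choice $\rho=4J/\theta$ proves the first claim. For this $\rho$ we then have $2J/\rho^2\le2Jk(x)/\theta$, and (c) proves the second. ∎

**Theorem 1.** *As $\varepsilon\to0$,*
$$
Q(n,\phi)\sim Q_{\exp}(n,\phi)\sim\frac{8}{9\varepsilon^2}.
$$

*Proof.* By Proposition 2(a), only the upper bound for $Q$ remains. Fix $\theta\in(0,\frac12)$. Below, "small $\varepsilon$" and the symbols $O$ and $o$ may depend on $\theta$, but not on the portfolio. Put
$$
\gamma=(1-\theta)^2,\qquad C=\frac{1+\theta}{1-\theta},\qquad K=\frac{8J}{9\gamma^2\varepsilon^2}.
$$
These definitions and Lemma 4(a) give
$$
C\gamma^2\le(1-\theta)^2,\qquad J\le\tfrac98\varepsilon^2K,\qquad 2T(K)\le\gamma^2\varepsilon^2 . \tag{8}
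$$
For small $\varepsilon$ we construct a supersolution $v$ with
$$
v(x)-x\le(1+4\theta)K\qquad\text{for all }x\ge0. \tag{9}
$$
Since $\tilde\Gamma\ge J$ and $\theta$ is arbitrary, this proves the theorem. If $K\ge\zeta$, we can take $v=x+\zeta$. So assume $K<\zeta$. Then $K^3\le6J\le7\varepsilon^2K$, whence $K\le3\varepsilon$ and
$$
J\le4\varepsilon^3. \tag{10}
$$

We use the following consequence of (1). If $v'$ is convex with right derivative $v''$, then $v'(x-y)\ge v'(x)-yv''(x)$, and so
$$
\mathcal Av\le m\,v'+s\,v''-v(0)\,k . \tag{11}
$$

*Step 1: a supersolution without funding.* Let
$$
v_1(x)=(1+\theta)K+x+C\int_0^xT(y+K)\,dy .
$$
Its derivative is convex and nonincreasing. For small $\varepsilon$, (8) gives $1\le v_1'\le1+\theta$ and $v_1(x)-x\le(1+\theta)K+CJ\le(1+2\theta)K$.

We claim that $\mathcal Av_1\le0$. Where $m\le0$, this is immediate from (11). Elsewhere (11) gives
$$
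\mathcal Av_1(x)\le(1+\theta)\big(m(x)-Kk(x)\big)-Cs(x)\,m^+(x+K).
$$
If $s(x)\ge1-\theta$, the right side is nonpositive because $m(x)-Kk(x)\le m(x+K)$. If $s(x)<1-\theta$, then Lemma 4(d) and (8) give $m(x)\le6Jk(x)/\theta\le Kk(x)$ for small $\varepsilon$. This proves the claim.

*Step 2: the cost is the dominant friction.* Suppose that $\ell\le\theta\varepsilon$. By (8),
$$
2(\phi-1)\ge(1-\theta)^2\varepsilon^2\ge2CT(K).
$$
Thus $v_1'\le\phi$ and $\mathcal Gv_1=0$, and $v=v_1$ is the required supersolution.

*Step 3: waiting for investors matters.* Now suppose that $\varepsilon<\ell/\theta$. Put $z=\gamma\ell$ and $p=(1+\theta)\sqrt n$. Let $v=v_1+v_2$, where
$$
v_2(x)=\theta K\Big(1+p\int_0^x\big(e^{-py}-e^{-pz}\big)^+dy\Big).
$$
Then $v_2'$ is nonnegative and convex, and $v_2\le2\theta K$. So $v'\geq1$ and (9) holds.

Consider first $x\ge z$. Lemma 4(b) and (8) give $\sqrt{2T(K+z)}\le\gamma(\varepsilon-\ell)$, and hence $CT(K+z)\le\phi-1$. Therefore $v'=v_1'\le\phi$ on $[z,\infty)$ and $\mathcal Gv(x)=0$. Since $v_2'(x)=0$, (1) gives $\mathcal Av_2(x)\le0$. Together with Step 1, this is the required inequality at $x$.

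Now let $x<z$. We have $e^{pz}\le(e+n)^{1-\theta}$ and $J/K=O(n^{-1}\log^2n)$, so $J=o(Ke^{-pz})$. Uniformly in $x<z$, it follows that
$$
\mathcal Gv(x)\le\int_x^\infty(v'-1)\le CJ+\theta Ke^{-px}=(1+o(1))\,\theta Ke^{-px}.
$$
By (11),
$$
\mathcal Av_2(x)\le\theta K\Big[\big(p\,m^+(x)-p^2s(x)\big)e^{-px}-k(x)\Big].
$$
Lemma 4(c) with $\rho=1/(2p)$ gives $p\,m^+\le k/2+8Jp^3$. By (10), $Jp^3=O(\log^3n)=o(n)$. Adding these estimates and using Step 1, we arrive at
$$
\frac{\mathcal Av(x)+n\mathcal Gv(x)}{\theta K}\le n\big[1+o(1)-(1+\theta)^2s(x)\big]e^{-px}-\frac{k(x)}2 .
$$
If $s(x)\ge1-\theta$, the bracket is negative for small $\varepsilon$, since $(1+\theta)^2(1-\theta)>1$. If $s(x)<1-\theta$, then Lemma 4(d) and (10) bound $k(x)$ below by a positive multiple of $n^3/\log^6n$, while the first term is at most $2n$. In both cases the right side is negative for small $\varepsilon$. Hence $v$ is a supersolution. ∎

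**Corollary 1.** *Suppose that $\Gamma\ge A\tilde\Gamma$ for some portfolio. Then, as $A\to\infty$,*
$$
\phi-1\le\Big(\frac49+o(1)\Big)\frac1A\qquad\text{and}\qquad\frac\beta\delta\ge\Big(\frac98-o(1)\Big)A\log^2A .
$$
*Neither constant can be improved.*

*Proof.* Let $\varepsilon_0$ be small. For parameters with $\varepsilon=\varepsilon_0$, the preceding proof gives a supersolution with $v(x)-x\le\varepsilon_0^{-2}\tilde\Gamma$. It remains a supersolution if $n$ is decreased or $\phi$ is increased. All parameters with $\varepsilon\ge\varepsilon_0$ arise in this way, so they have $Q\le\varepsilon_0^{-2}$.

Thus $A\to\infty$ forces $\varepsilon\to0$, and Theorem 1 gives $\varepsilon^2\le(\frac89+o(1))/A$. This implies both inequalities. For sharpness, apply Theorem 1 with $\ell=o(\sqrt{\phi-1})$ and with $\phi=1$, respectively. ∎

### 2.4 The value function for arbitrary $\beta$ and $\phi$

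We turn to $R$. For small $r$ we use a concave transform of $\tilde V$ as a supersolution. Concavity produces a negative term proportional to
$$
\mathcal C(x)=\int\big(\tilde V(x)-\tilde V(x-j)\big)^2\,\Pi(dj).
$$
This quantity depends only on values to the left of $x$. The next lemma shows that it also controls the increments to the right, which are what an investor offers.

**Lemma 5.** *For $x\ge0$ and $0\le y\le\zeta$,*
$$
\tilde V(x+y)-\tilde V(x)\le\sqrt{2yW(y)\,\mathcal C(x)} .
$$

*Proof.* Fix $x$. Put $g(y)=\tilde V(x+y)-\tilde V(x)$ for $y\ge0$, and $\chi(j)=\tilde V(x)-\tilde V(x-j)$. By Lemma 1, for almost all $y$,
$$
\mathcal Ag(y)=\mathcal A\tilde V(x+y)+\int_{(y,\infty]}\chi(j-y)\,\Pi(dj)\le\int_{(y,\infty]}\chi(j)\,\Pi(dj).
$$
We integrate this, using (1) and $g(0)=0$. Since $\int\min\{j,y\}^2\,\Pi(dj)=2s(y)$, the Cauchy–Schwarz inequality gives
$$
(m*dg)(y)\le\int\min\{j,y\}\chi(j)\,\Pi(dj)\le\sqrt{2s(y)\mathcal C(x)} .
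$$
By (3) and Cauchy–Schwarz again, $g(y)^2\le2\mathcal C(x)W(y)(s*dW)(y)$. On $[0,\zeta]$ we have $s(y)=\int_0^ym-y\,m(y)\le(1*m)(y)$. Hence $(s*dW)(y)\le y$ by (3). ∎

**Proposition 3.** *If $8er\le1$, then $V\le(1+8er)\tilde V$.*

*Proof.* Let $\kappa=8er$ and $\Psi(w)=(1+\kappa)w-\kappa w^2/(4\zeta)$. On $[0,2\zeta]$ we have $1\le\Psi'\le2$, and $\tilde V(\zeta)\le2\zeta$ by Remark 1. Let $v=\Psi(\tilde V)$ on $[0,\zeta]$, continued with slope one. Then $v'\ge1$ and $0\le v\le(1+\kappa)\tilde V$.

By Remark 1 it suffices to consider $x<\zeta$. Since $\Psi$ is quadratic and $\Psi(0)=0$, we have there
$$
\mathcal Av=\Psi'(\tilde V)\,\mathcal A\tilde V-\frac{\kappa}{4\zeta}\,\mathcal C\le-\frac{2er}{\zeta}\,\mathcal C .
$$
In $\mathcal Gv(x)$ only the amounts $f\le\zeta-x$ matter. Lemmas 5 and 2 therefore give
$$
\beta\mathcal Gv\le\beta\sup_{f\ge0}\Big\{2\sqrt{2fW(\zeta)\mathcal C}-\phi f\Big\}=\frac{2\beta W(\zeta)}{\phi}\,\mathcal C\le\frac{2er}\zeta\,\mathcal C .
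$$
So $v$ is a supersolution. ∎

For large $r$ we use only that the company has to survive until the first investor arrives.

**Proposition 4.** *Let $\omega=\sqrt{er}$. Then $V\le\big(1+\omega+\max\{1,\omega\}\big)\tilde V$.*

*Proof.* Put $t=\zeta/(\phi\omega)$. If $\tilde V(t)\ge\min\{\phi t,\zeta\}$, let $\bar V(x)=x+\zeta$ and $D=\zeta$. Otherwise let $\bar V=\mathcal S_t\tilde V$ and $D=\tilde V(t)$. By Remark 1 and Proposition 1, in both cases
$$
1\le\bar V'\le\phi,\quad\mathcal A\bar V\le0,\quad\bar V\le\tilde V+D,\quad D\le\zeta,\quad D\le\max\{1,\omega\}\,\tilde V(t). \tag{12}
$$

Let $Z$ be the first jump time of $B$, and put $\Delta(x)=\mathbb E_x[e^{-\delta Z};Z<\tau]$ for the uncontrolled surplus. This function is nondecreasing with values in $[0,1]$. Conditioning on the first jump of $N+B$ shows that it is Lipschitz and that $\mathcal A\Delta=-\beta(1-\Delta)$ almost everywhere.

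We claim that $v=\min\{\bar V,\tilde V+D\Delta\}$ is a supersolution. Clearly $v'\ge1$, and $\bar V'\le\phi$ implies $\mathcal Gv\le\bar V-v$. Almost everywhere on $\{v=\bar V\}$ we have $\mathcal Gv=0$ and $\mathcal Av\le\mathcal A\bar V\le0$. Almost everywhere on the complement we have $\mathcal Gv\le D(1-\Delta)$ and
$$
\mathcal Av\le\mathcal A(\tilde V+D\Delta)\le-\beta D(1-\Delta).
$$
This proves the claim, and so $V\le\tilde V+D\Delta$.

By (3), $\Delta=c\Delta(0)W-\beta\,W*(1-\Delta)$. Evaluation at $t$ gives $c\Delta(0)\le1/W(t)+\beta t$. Therefore
$$
\Delta(x)\le\min\{1,W(x)/W(t)\}+\beta tW(x).
$$
By (4) and (12), $D$ times the first term is at most $\max\{1,\omega\}\tilde V(x)$. For $x\le\zeta$, (4) also gives $\zeta W(x)\le W(\zeta)\tilde V(x)$. Hence, by Lemma 2,
$$
D\beta tW(x)\le\beta tW(\zeta)\tilde V(x)\le\frac{e\beta t}{\delta\zeta}\tilde V(x)=\omega\tilde V(x).
$$
This settles $x\le\zeta$. For $x>\zeta$ we have $V(x)\le x+\zeta\le2\tilde V(x)$. ∎

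**Theorem 2.** *For all $\beta,\delta>0$ and $\phi\ge1$,*
$$
1+\frac{\beta}{230\,\phi\delta}\le R_{\exp}^2\le R^2\le1+\frac{100\,\beta}{\phi\delta}.
$$

*Proof.* The lower bound is Proposition 2(b). For the upper bound let $\omega^2=er$.

- If $\omega^2\le\frac18$, Proposition 3 gives $R^2\le(1+8\omega^2)^2\le1+24\omega^2$.
- If $\frac18\le\omega^2\le1$, Proposition 4 gives $R^2\le(2+\omega)^2\le1+(25+8\sqrt2)\omega^2$.
- If $\omega\ge1$, Proposition 4 gives $R^2\le(1+2\omega)^2\le1+8\omega^2$.

Finally, $(25+8\sqrt2)e<100$. ∎

**Remark 2.** By Theorem 2, funding becomes negligible uniformly over all portfolios and initial capitals exactly when $\beta/(\phi\delta)\to0$. The constants $230$ and $100$ have not been optimized. We do not know whether $Q=Q_{\exp}$ or $R=R_{\exp}$ holds for fixed $n$ and $\phi$.

## 3 Verification theorem

Some of our supersolutions need not be smooth or concave. We therefore need the following variant of [15, Theorem 2]. Of the preceding results, its proof uses only (2).

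**Theorem 3.** *For every portfolio, $\beta\geq0$ and $\phi\geq1$, each supersolution $v$ satisfies $v\ge V$.*

*Proof.* Suppose first that $v\in C^1[0,\infty)$. Then $\mathcal Av$ is right-continuous and $\mathcal Gv$ is lower semicontinuous, so the defining inequalities hold everywhere.

Let $(L,f)$ be admissible and put $\sigma=t\wedge\tau$. The surplus has paths of finite variation. We apply the chain rule, estimate the dividend terms by means of $v'\ge1$, and compensate the jumps caused by claims and investors. This gives
$$
e^{-\delta\sigma}v(X_{\sigma+})+\int_{[0,\sigma]}e^{-\delta u}(dL_u-\phi f_u\,dB_u)\le v(x)+\int_0^\sigma e^{-\delta u}(\mathcal Av+\beta\mathcal Gv)(X_u)\,du+M_t
$$
for a local martingale $M$ with $M_0=0$. The integral on the right is nonpositive. The left side is bounded below by the integrable variable $-\phi\int_0^\tau e^{-\delta u}f_u\,dB_u$. Hence $M$ has an integrable lower bound, and $\mathbb EM_t\le0$ by Fatou's lemma. We drop the nonnegative first term, take expectations and let $t\to\infty$. This shows that $(L,f)$ earns at most $v(x)$.

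For a general supersolution, (2) shows that $\mathcal S_tv$ is a $C^1$ supersolution. Thus $V\le\mathcal S_tv$, and we let $t\downarrow0$. ∎

## 4 Numerical illustration

The example in [15] has $c=1.5$, $\lambda=1$, exponential claims with parameter $\alpha=1.5$, $\delta=0.02$, $\beta=2$ and $\phi=1.5$. The barrier reported there is $6.8526$, and the classical barrier is $7.265$. By smooth fit, each value function equals $(c\alpha-\lambda-\delta)/(\alpha\delta)=41$ at its own barrier. Hence $\Gamma/\tilde\Gamma\approx1.012$.

The portfolios behind Proposition 2(a) are only barely profitable, and they gain much more. In the table, $\mu$ is close to $3\varepsilon/2$ and $b$ is computed from (5). The classical level is $\tilde b=2t/\cosh t$, where $\mu=2\sinh t$. Rows with $n=\infty$ show limits as $n\to\infty$, in which $b$ tends to $h$. All entries are rounded.

| $\phi$ | $n$ | $\mu$ | $\mu-b$ | $\mu-\tilde b$ | ratio | $8/(9\varepsilon^2)$ |
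|---|---|---|---|---|---|---|
| 1.05 | $\infty$ | 0.50 | 0.193 | 0.0198 | 9.7 | 8.9 |
| 1.005 | $\infty$ | 0.15 | 0.0503 | 0.000560 | 90 | 89 |
| 1 | $10^2$ | 0.70 | 0.144 | 0.0521 | 2.8 | 4.1 |
| 1 | $10^4$ | 0.14 | 0.0300 | 0.000456 | 66 | 105 |

In the first two rows, Proposition 1 bounds the ratio by $11$ and $101$ for every portfolio. Exponential claims are thus already close to extremal at a funding cost of five per cent. In the last two rows the ratio is still well below the asymptotic expression. This is consistent with the error term of relative order $\log\log n/\log n$ in the proof of Proposition 2(a).
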